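# Certifying a Stabilizing Controller from a Single Trajectory in Fourth-Root-of-Dimension Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long one noisy trajectory must be before a learner can stop and return a controller that is certified to stabilize an unknown linear system. Consider well-conditioned systems with $d$ states and $k\le d$ inputs, and error probability $e^{-L}$. The optimal stopping time is of order
$$k+d^{1/4}L^{1/2}(L+\log d)^{1/4}+L .$$
Our upper and lower bounds match up to constants. By comparison, the eXploration algorithm of Treven et al. (2020) always takes more than $d$ steps, and its guarantee requires a regular system matrix. Our algorithm terminates on every stabilizable system and is not given a stability margin.

## 1 Introduction

Regret-optimal algorithms for the linear quadratic regulator (LQR) commonly take a stabilizing controller as input (Cohen et al., 2019; Simchowitz and Foster, 2020). A learner who has no such controller, and cannot reset the system, has two tasks. It must find the controller, and it must recognize that it has done so.

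Treven et al. (2020) solve both tasks by estimating the system until a robust synthesis program becomes feasible. Their main theorem bounds the time at which this happens. Their certificate relies on an estimate of the entire system matrix, so it is unavailable until the observed states span the state space.

Far less data is enough. The process noise excites every mode, so a mode that the controller fails to stabilize grows at least like a random walk. This growth can be detected long before the system can be estimated.

**Contributions**

- We give a stability test whose length scales as the fourth root of the dimension (Section 3.1). It applies to any proposed controller.
- We use it to build an algorithm that stops within the time stated in the abstract (Theorem 1). Regularity is not needed. The dependence on the conditioning remains quadratic up to logarithms.
- We prove that no algorithm, whatever its inputs, has a better dependence on the two dimensions and the confidence level (Theorem 2).

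We depart from Treven et al. in two ways. We probe with large impulses instead of Gaussian inputs, and we bound the resulting states in Theorem 1. We also assume that a lower bound on the noise covariance is known. Proposition 4 shows that without this knowledge $\Omega(d)$ steps are necessary.

### 1.1 Related Work

**Stabilization through identification** Faradonbeh et al. (2019), Lale et al. (2022) and Chen and Hazan (2021) estimate the full system, which takes at least $d$ steps. The last two also assume known stabilizability or controllability parameters. For noiseless data, certifying stability for all consistent systems requires states that span $\mathbb R^d$ (van Waarde et al., 2020).

**Stabilization with fewer than $d$ samples** Hu et al. (2022) and, with noise, Zhang et al. (2024) learn only the unstable subspace. They assume a diagonalizable matrix with spectral gaps, and tune their algorithms to these quantities. Werner and Peherstorfer (2022) treat noiseless systems of low intrinsic dimension. These guarantees depend on a structural promise that the algorithms do not verify. We know of no earlier stopping rule that is valid for all systems and stops in $o(d)$ steps.

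**Techniques we build on** The probing signal is that of Chen and Hazan (2021). Recovering a gain from closed-loop responses is the viewpoint of System Level Synthesis (Wang et al., 2019). Trying controllers until one is not falsified goes back to switching adaptive control (Fu and Barmish, 1986). Our test uses cross products of independent samples, as in Chen and Qin (2010) and Yata and Aoshima (2010), and a small-ball argument in the style of Simchowitz et al. (2018). Zhang et al. (2018) use large eigenvalues in asymptotic unit root tests. Our lower bound combines a change of measure with the second moment method (Ingster and Suslina, 2003).

## 2 Problem Statement and Background

The state $x_t\in\mathbb R^d$ and input $u_t\in\mathbb R^k$ obey
$$x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad x_0=0. \tag{1}$$
The matrices are unknown, apart from a bound $\|(A\ B)\|\le\vartheta$ with $\vartheta\ge2$. The noise is i.i.d. and, for a known $\sigma\geq 1$, satisfies
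$$\mathbb E\,e^{a^\top w_t}\le e^{\sigma^2\|a\|^2/2}\ \text{ for all }a,\qquad \mathbb E\,w_tw_t^\top\succeq I. \tag{2}$$
Any known lower bound $\sigma_0^2I$ on the covariance reduces to (2) by rescaling states and inputs.

An algorithm chooses inputs adaptively, stops at a time $\tau$, and returns a gain $\widehat K$. It is **$\delta$-correct** on a set of systems if, on each of them,
$$\mathbb P\big(\tau<\infty,\ \rho(A+B\widehat K)\ge1\big)\le\delta,$$
where $\rho$ is the spectral radius.

Write $\mathfrak R_F(z)=(zI-F)^{-1}$ and $\|\mathfrak R_F\|_{\mathcal H_\infty}=\sup_{|z|=1}\|\mathfrak R_F(z)\|$. For stable $F$ this norm is at least $1$. We measure the conditioning of a stabilizing gain $K$ by
$$\Gamma=(1+\|K\|)\,\|\mathfrak R_{A+BK}\|_{\mathcal H_\infty}.$$
The learner knows neither $K$ nor $\Gamma$. Our rates are expressed through
$$\psi(d,L)=d^{1/4}L^{1/2}(L+\log d)^{1/4}+L .$$
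The constants $C,c$ are absolute, and $C_\sigma$ depends only on $\sigma$.

### 2.1 Background on eXploration

Call $A$ regular if its eigenvalues outside the closed unit disk have geometric multiplicity one. For regular $A$, Theorem 1 of Treven et al. (2020) bounds the stopping time by
$$\mathcal O\big((\mathrm{poly}(\log\tfrac1\delta)\,(1+\|K\|)\,C_0)^{2+\epsilon}\big).$$
Here $C_0$ is an upper bound on $\|\mathfrak R_{A+BK}\|_{\mathcal H_\infty}$ that can be exponential in $d$. Their later Bayesian version (Treven et al., 2021) has $\Gamma^2$ in this role and leaves the dependence on dimension implicit.

The 2020 algorithm cannot stop within $d$ steps. Until then some direction is orthogonal to all regressor states, so its error bound satisfies $\varepsilon_A\ge\vartheta$. Its synthesis condition requires $\sqrt2\,\varepsilon_A<1$.

## 3 Certifying a Stabilizing Controller in Sublinear Time

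We first describe the test, then a way of proposing controllers, and then combine the two. The proofs are in Appendices A–C.

### 3.1 Testing a controller

Fix positive integers $b,m,n$. From time $t_0$, play $u_t=\widehat Kx_t$ during two consecutive windows of $b+mn$ steps each. In each window, discard the first $b$ states and cut the rest into $m$ blocks of length $n$.

For window $p\in\{1,2\}$, starting at time $s$, let $S_p(\omega)\in\mathbb C^{d\times m}$ have columns
$$\sum_{j=1}^ne^{-\mathrm i\omega j}\,x_{s+b+(l-1)n+j},\qquad l=1,\dots,m.$$
With $\Omega=\{2\pi j/(3n):0\le j<3n\}$, define
$$\mathcal T=\max_{\omega\in\Omega}\|S_1(\omega)^*S_2(\omega)\|,\qquad q=\frac1{100\sigma^4},\qquad\theta=\frac{q\,mn^3}{96}. \tag{3}$$
The test accepts if $\mathcal T<\theta$.

An unstable mode contributes order $mn^3$ to $\mathcal T$. For a stable loop the windows are nearly independent, so the $d$ coordinates together contribute only about $n(\sqrt{dm}+m)$. Comparing these quantities gives the fourth root.

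In the next two statements $F=A+B\widehat K$. The time $t_0$ may be a stopping time, $\widehat K$ and $b$ may depend on the past, and probabilities are conditional on that past.

**Proposition 1.** *If $\rho(F)\ge1$, then $\mathbb P(\mathcal T<\theta)\le2e^{-qm/8}$.*

**Proposition 2.** *Let $F$ be stable with $\|\mathfrak R_F\|_{\mathcal H_\infty}\le M$, and suppose*
$$3mn^2+6\sigma^2M^2n\big(\sqrt{d\ell}+\ell\big)<\theta,\qquad\text{where }\ \ell=9m+\log\frac{6n}\delta. \tag{4}$$
*Outside an event of probability $\delta/2$ the following holds. If, for some $R\ge1$, the state $x_{t_0}$ and all states in both windows have norm at most $R$, and $\|F^j\|\le R^{-2}$ for all $j\ge b$, then $\mathcal T<\theta$.*

### 3.2 Proposing a controller

Let the integer $g\ge2$ be a guess for $\Gamma$, and set
$$Z=100\vartheta g,\quad\gamma=2^{-1/(16g)},\quad h=16g\lceil44\log_2Z\rceil,\quad\Lambda=\vartheta^{4(h+1)},\quad\mu=Z^{-40}.$$
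We bound the noise by the envelope $W(t)=2\sigma\sqrt{d+\log(4t^2/\delta)}$. Started at time $t$, the procedure $\mathrm{Propose}(g)$ has three steps.

1. **Probe.** Let $Y=\|x_t\|+W(t+k(h+1))$. For $i=1,\dots,k$, play $\Lambda^iYe_i$ at time $s_i=t+(i-1)(h+1)$, followed by $h$ zero inputs. For $0\le j\le h$, let $G_j\in\mathbb R^{d\times k}$ have $i$-th column $x_{s_i+1+j}/(\Lambda^iY)$.

2. **Plan.** For $v\in\mathbb R^k$, minimize over $u=(u_0,\dots,u_{h-1})$ the quadratic
$$\widehat J(u)=\sum_{j<h}\big(\|\widehat\xi_j\|^2+\|u_j\|^2\big)+g^2\|\widehat\xi_h\|^2,\qquad\widehat\xi_j=G_jv+\sum_{l<j}G_{j-1-l}u_l. \tag{5}$$
The minimizer is linear in $v$. Write it as $u_j=U_jv$, with $\widehat\xi_j=X_jv$.

3. **Regress.** With $U=(U_0\cdots U_{h-1})$ and $X=(X_0\cdots X_{h-1})$, output
$$\widehat K=UX^\top(XX^\top+\mu I)^{-1}.$$

**Proposition 3.** *Suppose some stabilizing gain has $\Gamma\le g$, and $\|w_s\|\le W(s)$ during probing. Then $\widehat F=A+B\widehat K$ satisfies*
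$$\|\widehat K\|\le2g,\qquad\|\widehat F^j\|\le Z^5\gamma^j\ \ (j\ge0),\qquad\|\mathfrak R_{\widehat F}\|_{\mathcal H_\infty}\le3\vartheta g^2. \tag{6}$$

### 3.3 The algorithm

> **Algorithm 1** (input: $\vartheta,\sigma,\delta$)
>
> For $g=2,4,8,\dots$:
>
> 1. Compute $\widehat K=\mathrm{Propose}(g)$. If $\|\widehat K\|>2g$, go to the next $g$. Otherwise let $t_0$ be the current time.
> 2. Set $m=\lceil(8/q)\log(2g/\delta)\rceil$. Let $n$ be the least positive integer satisfying (4) with $M=3\vartheta g^2$.
> 3. Let $b$ be the least positive integer with $Z^5\gamma^bR_b^2\le1$, where $R_b=Z^6\big(\|x_{t_0}\|+W(t_0+2b+2mn)\big)$.
> 4. Run the test of Section 3.1. As soon as a state has norm above $R_b$, abort and go to the next $g$.
> 5. If $\mathcal T<\theta$, stop and return $\widehat K$.

**Main Result**

**Theorem 1.** *Assume (2) and let $\delta\in(0,1)$. Algorithm 1 is $\delta$-correct on the set of all systems, stabilizable or not.*

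*Suppose further that $\|(A\ B)\|\le\vartheta$, and let $K$ be any stabilizing gain. Then, with probability at least $1-\delta$,*
$$\tau\le C\,k\,\Gamma^2\log\vartheta\,\log(\vartheta\Gamma)+C_\sigma\,\vartheta\,\Gamma^2\,\psi\Big(d,\log\frac{\vartheta\Gamma}\delta\Big), \tag{7}$$
*and all states and inputs until termination have norm at most*
$$C_\sigma\sqrt{d+\log(1/\delta)}\ \exp\big(Ck\Gamma\log\vartheta\,\log(\vartheta\Gamma)\big). \tag{8}$$

For fixed $\vartheta,\sigma,\Gamma,\delta$, the stopping time is $\mathcal O(k+(d\log d)^{1/4})$. By (7) and (8), the quadratic cost of this phase is independent of any regret horizon. For fixed $k$ it is also polynomial in $d$.

## 4 Optimality of the Stopping Time

The lower bound allows arbitrary inputs and a known Gaussian noise law. It asks for correctness only on systems covered by Treven et al. Let $\mathcal S$ be the set of stabilizable systems with regular $A$ and $\|(A\ B)\|<2$.

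**Theorem 2.** *Let $d\ge3$, $1\le k\le d$, $\delta\le2^{-8}$ and $w_t\sim\mathcal N(0,I)$. For every algorithm that is $\delta$-correct on $\mathcal S$, there is a system with $\|(A\ B)\|<2$, having a stabilizing gain with $\Gamma\le3$, on which*
$$\mathbb P\Big(\tau\ge c\,\big(k+\psi(d,\log\tfrac1\delta)\big)\Big)\ge\tfrac12 .$$

Together, Theorems 1 and 2 show that the optimal worst-case median stopping time on these well-conditioned systems is $\Theta(k+\psi(d,\log\frac1\delta))$.

A sublinear stopping time is possible only when the noise is known to be bounded away from degeneracy.

**Proposition 4.** *In the setting of Theorem 2, suppose the algorithm is $\delta$-correct on $\mathcal S$ for every noise law $\mathcal N(0,\Sigma)$ with $0\prec\Sigma\preceq I$. Then $\mathbb P(\tau\ge cd)\ge\frac12$ on the system $A=\sqrt2\,e_1e_1^\top$, $B=e_1e_1^\top$ with $\Sigma=I$.*

Both results are proved in Appendix D.

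## 5 Conclusions

A stabilizing controller can be found and certified from a trajectory whose length grows roughly as $d^{1/4}$. The dependence on $d$, $k$ and $\delta$ in Theorem 1 is optimal. We do not claim optimality in $\Gamma$, $\vartheta$ or $\sigma$. We also leave open whether the same rate is attainable with probing inputs of bounded power.

## A The stability test

We use one standard fact. Let $\xi\in\mathbb R^p$ be sub-Gaussian with variance proxy $s^2$, and let $\zeta\sim\mathcal N(0,I_p)$ be independent of it. For $|t|<1$,
$$\mathbb E\,e^{t^2\|\xi\|^2/(2s^2)}=\mathbb E\,e^{t\langle\xi,\zeta\rangle/s}\le\mathbb E\,e^{t^2\|\zeta\|^2/2}=(1-t^2)^{-p/2}. \tag{9}$$

### A.1 Proof of Proposition 1

Let $Fv=\lambda v$ with $\|v\|=1$ and $|\lambda|\ge1$. Fix $\omega\in\Omega$ within $\pi/(3n)$ of $\arg\lambda$ modulo $2\pi$. Then $\operatorname{Re}\,(\lambda e^{-\mathrm i\omega})^j\ge\frac12$ for $0\le j<n$.

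*One block.* Consider the column $\xi$ formed from $x_{t+1},\dots,x_{t+n}$. Condition on the past at time $t$, and let $f\in\mathbb C^d$ be determined by that past. Up to a constant vector,
$$\xi=\sum_{s=1}^n\Psi_sw_{t+s},\qquad\Psi_s=\sum_{j=s}^ne^{-\mathrm i\omega j}F^{j-s}.$$
We have $\|f^*\Psi_s\|\ge|f^*\Psi_sv|\ge|f^*v|(n-s+1)/2$. Hence $\sum_s\|f^*\Psi_s\|^2\ge|f^*v|^2n^3/12$.

It follows that the real or the imaginary part of $f^*\xi$ has the form
$$V=a_0+\sum_sa_s^\top w_{t+s},\qquad\alpha^2:=\sum_{s\ge1}\|a_s\|^2\ge|f^*v|^2n^3/24 .$$
By (2), $\mathbb EV^2\ge a_0^2+\alpha^2$. Integrating the sub-Gaussian tail gives $\mathbb E(V-a_0)^4\le16\sigma^4\alpha^4$. Therefore
$$\|V\|_{L^4}\le|a_0|+2\sigma\alpha\le\sqrt5\,\sigma\|V\|_{L^2}.$$
The Paley–Zygmund inequality yields $\mathbb P(V^2\ge\frac12\mathbb EV^2)\ge q$. So $|f^*\xi|^2\ge|f^*v|^2n^3/48$ with conditional probability at least $q$.

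*One window.* Let $f$ be determined at the start of window $p$. The number of blocks in which the last inequality holds stochastically dominates $\mathrm{Bin}(m,q)$. By Chernoff's bound it is at least $qm/2$, except with probability $e^{-qm/8}$. In that case
$$\|f^*S_p\|^2\ge\theta\,|f^*v|^2. \tag{10}$$

*Two windows.* Apply (10) to the first window with $f=v$, which gives $\|S_1^*v\|^2\ge\theta$. Put $a=S_1^*v/\|S_1^*v\|$ and $f=S_1a$, so that $|f^*v|^2=\|S_1^*v\|^2\ge\theta$. Applying (10) to the second window gives
$$\|S_1^*S_2\|\ge\|a^*S_1^*S_2\|=\|f^*S_2\|\ge\theta .$$
The total failure probability is at most $2e^{-qm/8}$. ∎

### A.2 Proof of Proposition 2

Write $S_p=\widetilde S_p+E_p$, where $E_p$ comes from the free response to the state at the start of window $p$. The matrices $\widetilde S_1$ and $\widetilde S_2$ depend on disjoint noise variables, so they are independent.

Fix $\omega$ and unit vectors $a,a'\in\mathbb C^m$. The vector $\widetilde S_1a$ is a linear combination of noise-driven states whose coefficient vector has squared norm $n$. The map from the noise sequence to the state sequence has $\ell^2$ norm at most $M$. Hence $\widetilde S_1a$, viewed in $\mathbb R^{2d}$, is sub-Gaussian with proxy $s^2=\sigma^2M^2n$. The same holds for $\widetilde S_2a'$.

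Let $V=\operatorname{Re}(a^*\widetilde S_1^*\widetilde S_2a')/s^2$. Conditioning on $\widetilde S_1$ and using (9),
$$\mathbb Ee^{tV}\le(1-t^2)^{-d}\le e^{2dt^2}\qquad(t^2\le\tfrac12).$$
Choosing $t^2=\frac12\min(1,\ell/d)$ gives $\mathbb P(V>3\sqrt{d\ell}+3\ell)\le e^{-\ell}$.

The unit sphere of $\mathbb C^m$ has a $\frac14$-net of size at most $9^{2m}$. The norm of a matrix is at most twice the maximum of the associated real bilinear form over pairs of net points. There are at most $e^{9m}$ pairs and $3n$ frequencies. So, except with probability $\delta/2$,
$$\max_{\omega\in\Omega}\|\widetilde S_1^*\widetilde S_2\|\le6\sigma^2M^2n(\sqrt{d\ell}+\ell).$$

Under the hypotheses involving $R$, we have $\|S_p\|\le\sqrt m\,nR$ and $\|E_p\|\le\sqrt m\,n/R$. Thus
$$\|S_1^*S_2-\widetilde S_1^*\widetilde S_2\|=\|E_1^*S_2+S_1^*E_2-E_1^*E_2\|\le3mn^2 .$$
Now (4) gives $\mathcal T<\theta$. ∎

## B The proposed controller

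Fix a stabilizing $K$ with $\Gamma\le g$. Let $P$ and $K_\circ$ be the Riccati solution and the optimal gain for the stage cost $\|x\|^2+\|u\|^2$. In this appendix, $F=A+BK_\circ$ and $H=I+B^\top PB$.

We use the following standard LQR facts. The optimal cost from $x$ is $\|x\|_P^2=x^*Px$, we have $P\succeq I+K_\circ^\top K_\circ$, and for all complex $x,u$,
$$\|x\|^2+\|u\|^2+\|Ax+Bu\|_P^2-\|x\|_P^2=\|u-K_\circ x\|_H^2. \tag{11}$$

Put $\varepsilon=\gamma^h$. Since $g,\vartheta\ge2$, the parameters satisfy
$$\varepsilon\le Z^{-44},\qquad h\le Z^2,\qquad\frac1{\gamma(1-\gamma)}\le25g,\qquad\frac1{\gamma(1-\sqrt\gamma)}\le Z .$$

**Lemma 1.** *We have $P\preceq g^2I$, $\|K_\circ\|\le g$ and $\|F^j\|\le2g\gamma^{2j}$. Consequently $\sum_j\|F^j\|\le50g^2$, and $\|\mathfrak R_F(z)\|\le50g^2$ for $|z|\ge\gamma$.*

*Proof.* For $\eta\in\ell^2$, define its $K$-response by
$$x_0=\eta_0,\qquad x_{j+1}=(A+BK)x_j+\eta_{j+1},\qquad u_j=Kx_j .$$
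By Parseval's identity, this state–input sequence has $\ell^2$ norm at most $g\|\eta\|$. Taking $\eta$ supported at time $0$ gives $P\preceq g^2I$, and hence $\|K_\circ\|\le g$.

For the decay we use a cutoff argument. Let $y=(x_j,u_j)_{j\geq 0}$ be the optimal trajectory from $x_0$, and let $\phi_j=(1-j/(8g))_+$. The sequence $\phi y$ obeys the dynamics with disturbance $\eta_{j+1}=(\phi_{j+1}-\phi_j)x_{j+1}$. With $\eta_0=0$, we have $\|\eta\|\le\|y\|/(8g)$.

Subtracting the $K$-response of $\eta$ from $\phi y$ gives an undisturbed trajectory from $x_0$. Optimality of $y$ therefore implies $\|y\|\le\|\phi y\|+\|y\|/8$. Since $\|\phi y\|^2\le\|y\|^2-\|x_{8g}\|_P^2$, we obtain
$$\|x_{8g}\|_P^2\le\tfrac{15}{64}\|x_0\|_P^2\le\tfrac14\|x_0\|_P^2 .$$
As $\|x_j\|_P$ is nonincreasing, $\|F^j\|\le g\,2^{-\lfloor j/(8g)\rfloor}\le2g\gamma^{2j}$. The remaining claims follow by summing geometric series. ∎

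**Lemma 2.** *If $\|w_s\|\le W(s)$ during probing, then $\|G_j-A^jB\|\le\varepsilon^3$ for $0\le j\le h$.*

*Proof.* Let $\beta=\vartheta^{h+1}/\Lambda$. Let $N$ be the $k\times k$ shift with $Ne_i=e_{i-1}$ and $Ne_1=0$. By linearity,
$$G_j=A^jB+\sum_{l\ge1}\Lambda^{-l}A^{j+l(h+1)}BN^l+\Delta_j,$$
where $\Delta_j$ collects the effects of $x_t$ and the noise. The $i$-th column of $\Delta_j$ has norm at most $\vartheta^{i(h+1)}Y/(\Lambda^iY)=\beta^i$. The error is therefore at most
$$(\vartheta^{h+1}+1)\sum_{l\ge1}\beta^l\le4\vartheta^{-2(h+1)}\le4^{-h}\le\varepsilon^3. \qquad∎$$

### B.1 Proof of Proposition 3

*Step 1: the plan follows the optimal feedback.* Fix a unit vector $v$. Define $\xi_j$ and $J$ as in (5), with $A^jB$ in place of $G_j$. Then $\xi$ is the true noiseless trajectory from $Bv$. Whenever $\|u\|\le2g\vartheta$, Lemma 2 gives
$$\|\widehat\xi_j-\xi_j\|\le\varepsilon^3(1+\sqrt h\|u\|)\le Z^2\varepsilon^3,\qquad\big|\widehat J(u)^{1/2}-J(u)^{1/2}\big|\le\varepsilon^2. \tag{12}$$

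Let $V=\|Bv\|_P^2\le g^2\vartheta^2$. The inputs $u_j^\circ=K_\circ F^jBv$ satisfy $\|u^\circ\|\le g\vartheta$. By Lemma 1, $J(u^\circ)^{1/2}\le\sqrt V+2g^2\vartheta\varepsilon^2$. The minimizer $u$ of $\widehat J$ thus has $\|u\|\le\widehat J(u^\circ)^{1/2}\le2g\vartheta$. Using (12) for both $u$ and $u^\circ$ gives $J(u)^{1/2}\le\sqrt V+Z^2\varepsilon^2$.

Sum (11) along $\xi$, and use $H\succeq I$ and $P\preceq g^2I$. This gives
$$\sum_{j<h}\|u_j-K_\circ\xi_j\|^2\le J(u)-V\le Z^4\varepsilon^2 .$$
Consequently $\xi_j-F^jBv=\sum_{l<j}F^{j-1-l}B(u_l-K_\circ\xi_l)$ has norm at most $50g^2\vartheta Z^2\varepsilon$. These bounds hold for every unit $v$. With (12) they yield
$$\|X_j-F^jB\|\le Z^4\varepsilon\le\mu\quad(j<h),\qquad\|U-K_\circ X\|\le2\sqrt h\,Z^2\varepsilon\le\mu. \tag{13}$$

*Step 2: the gain is accurate along the impulse response.* Let $\Pi=XX^\top(XX^\top+\mu I)^{-1}$, so that $0\preceq\Pi\preceq I$. The singular value decomposition of $X$ gives
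$$\|X^\top(XX^\top+\mu I)^{-1}\|\le\frac1{2\sqrt\mu},\qquad\|(I-\Pi)X\|\le\frac{\sqrt\mu}2 .$$
By (13), $\widehat K=K_\circ\Pi+\Delta$ with $\|\Delta\|\le Z^{-20}$, and $\|(I-\Pi)F^jB\|\le Z^{-20}$ for $j<h$.

Let $D=\widehat K-K_\circ=\Delta-K_\circ(I-\Pi)$. Then $\|\widehat K\|\le 2g$ and $\|D\|\le2g$. For all $j\ge0$,
$$\|DF^jB\|\le\min\{Z^{-19},\,Z^2\gamma^{2j}\}\le Z^{-3}\gamma^{3j/2}.$$
Here the second entry of the minimum comes from Lemma 1. The first follows from the preceding bounds for $j<h$, and from the second entry for $j\ge h$. The last inequality takes a geometric mean with weights $\frac14$ and $\frac34$.

Summing the series shows that $E(z)=D\mathfrak R_F(z)B$ satisfies $\|E(z)\|\le Z^{-2}$ for $|z|\ge\gamma$.

*Step 3: decay.* We have $\widehat F=F+BD$. By the Woodbury identity, $zI-\widehat F$ is invertible for $|z|\ge\gamma$, with
$$\mathfrak R_{\widehat F}=\mathfrak R_F+\mathfrak R_FB(I-E)^{-1}D\mathfrak R_F,\qquad\mathfrak R_{\widehat F}B=\mathfrak R_FB(I-E)^{-1}.$$
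In this region $\|\mathfrak R_{\widehat F}\|\le50g^2+10^4\vartheta g^5\le Z^5$. Cauchy's formula on $|z|=\gamma$ gives $\|\widehat F^j\|\le Z^5\gamma^j$.

*Step 4: the $\mathcal H_\infty$ norm.* Let $|z|=1$. Identity (11) has three consequences.

- Taking $x=\mathfrak R_F(z)Bv$ and $u=K_\circ x+v$, so that $Ax+Bu=zx$, gives $\|\mathfrak R_F(z)Bv\|\le\|H^{1/2}v\|$.
- Taking $u=0$ gives $\|H^{1/2}K_\circ\|\le g\vartheta$.
- Summing along a trajectory of the gain $K$ gives $\|H^{1/2}(K-K_\circ)\|\le g$.

We also have $\|H^{1/2}\|\le2g\vartheta$, $\|\widehat K-K\|\le3g$ and $\|(I-E)^{-1}-I\|\le2Z^{-2}$. Since $\widehat K-K=(K_\circ-K)-K_\circ(I-\Pi)+\Delta$,
$$\|\mathfrak R_{\widehat F}B(\widehat K-K)\|\le\|H^{1/2}(\widehat K-K)\|+1\le g+g\vartheta+2 .$$
The resolvent identity $\mathfrak R_{\widehat F}=\big(I+\mathfrak R_{\widehat F}B(\widehat K-K)\big)\mathfrak R_{A+BK}$ now gives
$$\|\mathfrak R_{\widehat F}\|_{\mathcal H_\infty}\le g(3+g+g\vartheta)\le3\vartheta g^2. \qquad∎$$

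## C Proof of Theorem 1

When a test is aborted, we define its statistic $\mathcal T$ on the trajectory that would have continued under $\widehat K$.

**Correctness.** By Proposition 1, round $g$ returns a non-stabilizing gain with probability at most $2e^{-qm/8}\le\delta/g$. These bounds sum to $\delta$ over $g=2,4,\dots$

**Termination.** By (9) with $t^2=\frac12$ and Markov's inequality, $\mathbb P(\|w_t\|>W(t))\le\delta/(4t^2)$. So the event $\mathcal W=\{\|w_t\|\le W(t)\text{ for all }t\}$ has probability at least $1-\delta/2$.

Let $G\le2\Gamma$ be the first guess with $G\ge\Gamma$. Suppose that $\mathcal W$ holds and round $G$ is reached. Proposition 3 gives (6). During the test,
$$\|x_t\|\le Z^5\Big(\|x_{t_0}\|+\frac{W(t)}{1-\gamma}\Big)\le R_b,$$
so the test is not aborted. Also $\|\widehat F^j\|\le R_b^{-2}$ for $j\ge b$.

Whether (6) holds is determined at time $t_0$. When it holds, the exceptional event of Proposition 2 has conditional probability at most $\delta/2$. Hence, with probability at least $1-\delta$, the event $\mathcal W$ holds and the algorithm stops by round $G$. We work on this event from now on.

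Let $T\ge\tau$ be the latest scheduled end of any probing phase or test that was started, including aborted tests. Put $L=\log(\vartheta\Gamma/\delta)$.

**Size of the states.** Consider a round that starts with $\|x\|+W(T)=Y_0$. During probing, states and inputs have norm at most
$$\vartheta^{k(h+1)}(1+\Lambda+\dots+\Lambda^k)Y_0\le2\vartheta^{5k(h+1)}Y_0 .$$
During the test, including a state that triggers an abort, they have norm at most $\vartheta(1+2g)R_b+R_b\le ZR_b$.

Thus the inputs, the radius $R_b$ and the quantity $\|x\|+W(T)$ are at most $4Z^7\vartheta^{5k(h+1)}Y_0$ throughout the round. Multiplying over $g\le G$ bounds all of them by
$$e^\Xi\,W(T),\qquad\text{where }\ \Xi=Ck\Gamma\log\vartheta\,\log(\vartheta\Gamma). \tag{14}$$

**Length of the tests.** Since $R_b$ increases with $b$, minimality of $b$ gives
$$b\le1+16g\log_2(Z^5R_b^2)\le Cg\,(\Xi+\log W(T)).$$

We have $m\le C_\sigma L$. Condition (4) holds as soon as $n\ge C_\sigma$ and $mn^2\ge C_\sigma M^2(\sqrt{d\ell}+\ell)$. Because $\ell/m\le10+\log n$, the least valid $n$ is at most $C_\sigma M^2d$. In this range $\ell\le\bar\ell:=C_\sigma(L+\log d)$. Minimality of $n$ then gives
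$$mn\le C_\sigma\Big(m+M\sqrt m\,\big((d\bar\ell)^{1/4}+\bar\ell^{1/2}\big)\Big)\le C_\sigma\vartheta g^2\psi(d,L).$$

**Total time.** Summing $k(h+1)+2b+2mn$ over the rounds,
$$T\le C\Gamma\Xi+C_\sigma\vartheta\Gamma^2\psi(d,L)+C\Gamma\log W(T).$$
To absorb the last term, use $W(T)\le T\,W(1)$, the bound $\log W(1)\le C_\sigma\psi(d,L)$, and
$$C\Gamma\log T\le T/2+C'\Gamma\log(2\Gamma).$$
This bounds $T$ by the right side of (7). Inserting that bound into (14) and enlarging the constants gives (8). ∎

## D Lower bounds

### D.1 Two lemmas

**Lemma 3.** *Fix a nondegenerate Gaussian noise law, an algorithm that is $\delta$-correct on $\mathcal S$, and $T<\infty$. Every system with $\|(A\ B)\|<2$ satisfies*
$$\mathbb P\big(\tau\le T,\ \rho(A+B\widehat K)>1\big)\le\delta .$$
*Moreover, $\mathbb P(\tau\le T)$ is lower semicontinuous in $(A,B)$.*

*Proof.* Extend the inputs by zero after stopping. Given the algorithm's random seed, $(x_1,\dots,x_T)$ has density $\prod_{t<T}\varphi(x_{t+1}-Ax_t-Bu_t)$, where $\varphi$ is the noise density. This is continuous in $(A,B)$.

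For fixed $\widehat K$, the condition $\rho(A+B\widehat K)>1$ is open. The set $\mathcal S$ is dense in the ball, since it contains the controllable pairs in the ball for which $A$ has distinct eigenvalues. Both claims follow from Fatou's lemma. ∎

The next lemma bounds how well a path hidden in a random direction can be detected. Let $P_0$ be the law of an $N\times T$ matrix $\mathsf W$ of independent standard complex Gaussians. For an absolutely continuous law $\nu$ on $\mathbb C^T$, let $Q_\nu$ be the law of
$$vy^\top+(I-vv^*)\mathsf W .$$
Here $y\sim\nu$, the vector $v$ is uniform on the unit sphere of $\mathbb C^N$, and $v,y,\mathsf W$ are independent.

**Lemma 4.** *If $N\ge T+2$ and $y,y'\sim\nu$ are independent, then*
$$1+\chi^2(Q_\nu\|P_0)\le\frac{N-1}{N-T-1}\ \mathbb E\exp\frac{|\langle y,y'\rangle|^2}{N-T}.$$

*Proof.* Let $f$ be the density of $\nu$ with respect to the standard complex Gaussian law. The likelihood ratio of $Q_\nu$ to $P_0$ is $\mathbb E_vf(v^*\mathsf W)$.

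For independent $v,v'$, the rows $v^*\mathsf W$ and $v'^*\mathsf W$ have correlation $r=v'^*v$. Their joint density at $(y,y')$, relative to the product of the marginals, is
$$M_r=(1-|r|^2)^{-T}\exp\frac{2\operatorname{Re}(ra)-|r|^2(\|y\|^2+\|y'\|^2)}{1-|r|^2},\qquad a=\sum_ty_t\overline{y_t'} .$$
Hence $1+\chi^2=\mathbb E_{r,y,y'}M_r$. Since $\|y\|^2+\|y'\|^2\ge2\operatorname{Re}(ra)$,
$$M_r\le(1-|r|^2)^{-T}e^{2\operatorname{Re}(ra)} .$$

The variable $r$ has density $\frac{N-1}\pi(1-|r|^2)^{N-2}$ on the unit disk. Multiplying by $(1-|r|^2)^{-T}$ gives $\frac{N-1}{N-T-1}$ times the corresponding density in dimension $N-T$.

Under the latter density, $\operatorname{Re}(ra)$ is distributed as $|a|\zeta$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{2(N-T)}$. The standard bound $\mathbb Ee^{t\zeta}\le e^{t^2/(4(N-T))}$ with $t=2|a|$ completes the proof. ∎

### D.2 Proof of Theorem 2

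It suffices to give one hard system for each of the terms $k$ and $\psi$.

**The term $k$.** Let $A=\operatorname{diag}(\sqrt2I_k,0)$ and $B=\binom O0$, with $O$ a Haar-distributed orthogonal matrix. Then $\|(A\ B)\|=\sqrt3$. The gain $K=(-\sqrt2O^\top\ \ 0)$ gives $A+BK=0$, so $\Gamma\le3$.

Condition on the seed and the history at time $k-1$. Choose a unit vector $a$ orthogonal to $u_0,\dots,u_{k-2}$. The map $O\mapsto O(I-2aa^\top)$ preserves the prior and the likelihood, and reverses the sign of $\det O$.

Let $K_1$ consist of the first $k$ columns of $\widehat K$. If $\rho(A+B\widehat K)\le1$, then the characteristic polynomial of $\sqrt2I+OK_1$ is positive at $\sqrt2$. This means $\det(-OK_1)>0$. On $\{\tau<k\}$, that event has conditional probability at most $\frac12$.

By Lemma 3, the average of $\mathbb P(\tau<k)$ over $O$ is at most $2\delta$. So some $O$ has $\mathbb P(\tau\ge k)\ge1-2\delta$.

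**The term $\psi$.** Let $A=\sqrt2e_1e_1^\top$ and $B=e_1e_1^\top\in\mathbb R^{d\times k}$. Again the norm is $\sqrt3$ and some gain has $\Gamma\le3$. Set
$$L=\log(1/\delta),\qquad T=\lfloor c\,\psi(d,L)\rfloor,\qquad\mathcal E=\{\tau\le T\}.$$
We show that $\mathbb P(\mathcal E)<\frac12$ when $c$ is small.

Let $N=\lfloor(d-1)/2\rfloor\ge d/4$. Identify the last $2N$ coordinates with $\mathbb C^N$, scaled so that the noise is standard complex Gaussian. Let $\mathbb P_{v,\lambda}$ refer to the system in which the zero block on these coordinates is replaced by $\lambda vv^*$. The state of that block is
$$vy_t+(I-vv^*)w_t,\qquad y_t=\lambda y_{t-1}+v^*w_t,\qquad y_0=0 .$$
In all these systems, $\mathcal E$ is the same function of the block's trajectory and of independent randomness whose law does not change.

*Step 1: nearly unstable systems.* If $1<|\lambda|<2$, every closed loop has the eigenvalue $\lambda$. Lemma 3 gives $\mathbb P_{v,\lambda}(\mathcal E)\le\delta$, and its second claim extends this to $|\lambda|=1$.

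Let $\lambda=(1-\eta)e^{\mathrm i\omega}$ with $0<\eta\le1$. Then $\mathbb E|y_t|^2\le1/\eta$. Over $T$ steps,
$$\mathrm{KL}(\mathbb P_{v,\lambda}\,\|\,\mathbb P_{v,e^{\mathrm i\omega}})\le\eta^2\sum_{t<T}\mathbb E|y_t|^2\le\eta T .$$
The inequality $P(\mathcal E)\log\frac1{Q(\mathcal E)}\le\mathrm{KL}(P\|Q)+\log2$ and the bound $L\ge8\log2$ give
$$\mathbb P_{v,\lambda}(\mathcal E)\le\tfrac14\qquad\text{whenever }\eta T\le L/8. \tag{15}$$

If $T\le L/8$, take $\eta=1$. This is the original system, and we are done. From now on assume $T>L/8$, and set $\eta=L/(8T)$.

For $c\le1/16$ we have $cL\le T/2$, and therefore
$$T^4\le32c^4\,dL^2\max(L,\log d). \tag{16}$$
Together with $L<8T$, this implies $1\le T\le\mathcal O(c)\,d$. For small $c$ we thus have $N-T\ge\max(2,d/8)$, and the prefactor in Lemma 4 is $1+\mathcal O(c)$.

*Step 2: hiding the direction and the frequency.* Draw $v$ uniformly from the sphere and $\omega$ uniformly from $[0,2\pi)$. Let $\nu_0$ be the resulting law of $y=(y_1,\dots,y_T)$. The block's trajectory then has law $Q_{\nu_0}$.

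Let $\nu$ be $\nu_0$ conditioned on $\|y\|^2\le R$, where $R=10T/\eta=80T^2/L$. By Markov's inequality, the conditioning removes mass at most $\frac1{10}$. Hence $\mathrm{TV}(Q_{\nu_0},Q_\nu)\le\frac1{10}$.

For independent $y,y'\sim\nu_0$, put $a=\langle y,y'\rangle$ and
$$I_0=\mathbb E\Big[\big(e^{8|a|^2/d}-1\big)\,\mathbf 1\{\|y\|^2\le R,\ \|y'\|^2\le R\}\Big].$$
Lemma 4 gives $1+\chi^2(Q_\nu\|P_0)\le(1+\mathcal O(c))(1+2I_0)$. We bound $I_0$ in two cases.

*Case $L\ge\log d$.* Given its frequency, $y$ is a circular complex Gaussian vector with covariance at most $\eta^{-2}I$. Condition also on $y'$ with $\|y'\|^2\le R$. Then $a$ is a circular complex Gaussian whose variance, by (16), satisfies
$$s^2\le R/\eta^2=\mathcal O(T^4/L^3)=\mathcal O(c^4)\,d .$$
Since $\mathbb Ee^{8|a|^2/d}=(1-8s^2/d)^{-1}$, we get $I_0=\mathcal O(c^4)$.

*Case $L<\log d$.* On the truncation event, (16) gives $|a|^2\le R^2=\mathcal O(c^4)\,d\log d$. So $e^{8|a|^2/d}\le d^{1/8}$ for small $c$.

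Averaging over $\omega$ makes distinct coordinates of $y$ uncorrelated. Hence
$$\mathbb E|a|^2=\sum_t(\mathbb E|y_t|^2)^2\le\frac T{\eta^2}=\frac{64T^3}{L^2}=\mathcal O(c^3)\,(d\log d)^{3/4}.$$
Using $e^x-1\le xe^x$,
$$I_0\le\mathcal O(c^3)\,d^{-1}(d\log d)^{3/4}d^{1/8}=\mathcal O(c^3).$$

In both cases, a small absolute $c$ gives $\mathrm{TV}(Q_\nu,P_0)\le\frac12\sqrt{\chi^2(Q_\nu\|P_0)}\le\frac1{10}$. Averaging (15) over $v$ and $\omega$, we conclude that the original system satisfies
$$\mathbb P(\mathcal E)\le\tfrac14+\tfrac1{10}+\tfrac1{10}<\tfrac12. \qquad∎$$

### D.3 Proof of Proposition 4

Let $T=\lfloor cd\rfloor$. Use the alternatives of Appendix D.2 with $\lambda=1$, and multiply the noise in the complex direction $v$ by $\epsilon\in(0,1)$. As in Step 1, Lemma 3 shows that each alternative has $\mathbb P(\tau\le T)\le\delta$.

If $T=0$, this event does not depend on the system, and we are done. Otherwise $d\ge1/c$. Choose $\epsilon$ so small that $\|y\|\le1$ with probability at least $\frac9{10}$, and let $\nu$ be the law of $y$ conditioned on this event. Lemma 4 gives
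$$1+\chi^2(Q_\nu\|P_0)\le\frac{N-1}{N-T-1}\,e^{1/(N-T)}=1+\mathcal O(c).$$
For small $c$, the original system therefore has $\mathbb P(\tau\le T)\le\delta+\frac1{10}+\frac1{10}<\frac12$. ∎
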